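# Deciding the Memory Explosion in Monitoring Hyperproperties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor that receives executions one after another must remember enough about old executions to compare them with new ones. For some hyperproperties a few traces suffice, while others force memory exponential in the trace length. We show that this explosion can be recognized from the specification. The result covers all $\forall\forall$ HyperLTL formulas, with arbitrary nesting of temporal operators, and more generally all universal formulas in which no temporal operator has more than two trace variables in its scope. For such a formula, the optimal memory for monitoring arbitrarily many finite traces of length at most $n$ is either $2^{\Theta(n)}$ or at most $2^{o(n)}$, and deciding which is PSPACE-complete. In both cases, a monitor that stores only observed traces, and can therefore report a counterexample, is optimal up to a factor $O(n)$. The second case cannot be improved to a polynomial bound: for every $d\ge1$, some $\forall\forall$ formula has optimal memory $2^{\Theta(n^{d/(d+1)})}$. The main tool is a density theorem for exponentially large sets of words whose pairs are evaluated in a finite aperiodic monoid.

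## 1 Introduction

HyperLTL [4] specifies relations between executions of a system. In the *unbounded sequential model* of Finkbeiner, Hahn, Stenger, and Tentrup [7], a monitor for such a specification receives one execution at a time, with no limit on their number. What it has to remember depends heavily on the formula. For

$$\forall\pi.\forall\pi'.\ \square(o_\pi\leftrightarrow o_{\pi'})$$

one trace is enough. For the determinism requirement

$$\forall\pi.\forall\pi'.\ \square(i_\pi\leftrightarrow i_{\pi'})\rightarrow\square(o_\pi\leftrightarrow o_{\pi'})$$

the monitor needs a table of all input sequences seen so far. On traces of length $n$, this table can have $2^n$ entries.

The authors of [7] identify memory as the main obstacle in this model. They reduce the cost of monitoring by analyzing the specification and by discarding redundant traces, and they point out that for some formulas the growth of the stored set is unavoidable. This raises a basic question: *which specifications force exponential memory on every monitor, whatever its data structure?*

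We answer the question for *pairwise* formulas. These are the universal formulas in which each temporal operator has at most two trace variables in its scope. They include every $\forall\forall$ formula and every specification in the benchmark table of [7], including quantitative noninterference.

**Main result.** *Let $\varphi$ be a pairwise universal HyperLTL formula, monitored on finite traces of length at most $n$. Either every monitor for $\varphi$ needs $2^{\Omega(n)}$ bits, or some monitor stores only $2^{o(n)}$ traces and reports every violation with observed witnesses. Deciding which case holds is PSPACE-complete, already for $\forall\forall$ formulas.*

**Specification analysis.** The criterion is a pattern of at most three states, called a *pump*, in an automaton that compares two words. A pump consists of two blocks $u,v$. It yields exponentially many words: write any sequence of these blocks, followed by the same sequence in reverse order. We prove that whenever exponential memory is necessary, a fixed number of such mirrored sections already forces it.

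**Intermediate growth.** An ordinary pumping argument would suggest that memory is polynomial when no such pattern exists. This is false. Formulas without the pattern can require $2^{\Theta(\sqrt n)}$ bits, $2^{\Theta(n^{2/3})}$ bits, and so on. The proof must therefore use the fact that a family of words is exponentially large.

**Exponential families.** We show that in such a family, at the cost of an arbitrarily small part of the exponent, the positions can be cut into finitely many intervals with the following property. Every behavior that can be composed from the local behaviors in an interval occurs in a very short part of that interval. We then find words whose pairs exhibit a maximally absorbing behavior in all intervals at once. Since LTL cannot count modulo an integer, these behaviors are pumps.

**Structure of this Article.** Section 2 relates memory to trace storage. Section 3 introduces pumps and derives large families from them. Section 4 proves the density theorem, which gives the converse. Section 5 contains the dichotomy, its complexity, and the formulas of intermediate growth. Section 6 concludes.

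**Related Work.** Agrawal and Bonakdarpour [1] studied the monitoring of $k$-safety hyperproperties. The input model, the finite trace semantics, and the notion of redundancy used here come from [7]. Later monitors represent the past by prefix trees [8] or constraint systems [11]. Our lower bounds apply to all of these representations. Bonakdarpour and Finkbeiner [3] determine the complexity of checking a given log, whereas we ask how much of the log must be kept.

The closest combinatorial result we know is due to Mestel [13]. Antichains of a regular language under a lexicographic order grow polynomially or exponentially, and the two cases can be distinguished efficiently. There, two words are compared at their first difference. We allow any LTL-definable comparison, and the polynomial alternative disappears.

That positive entropy produces product structure is a theme of combinatorial independence theory [12]. Our proof uses Simon's factorization forests [15], martingale convergence [17], and a variant of Erdős's box theorem [6] obtained by dependent random choice [9]. The induction in Lemma 9 is in the style of Shelah's cube argument [14]. Evaluating LTL backwards with a counter-free automaton is standard [16], as are fooling set arguments.

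## 2 Runtime Verification in the Sequential Model

We first fix the logic and then show that memory is determined, up to a linear factor, by a combinatorial quantity. Logarithms have base 2.

### 2.1 HyperLTL

Let $AP$ be a finite nonempty set of propositions and $\Sigma=2^{AP}$. A *universal formula* has the form $\varphi=\forall\pi_1\dots\forall\pi_k.\,\psi$, where

$$\psi::=a_\pi\mid\neg\psi\mid\psi\lor\psi\mid\bigcirc\psi\mid\psi\,\mathsf U\,\psi .$$

We assume $k\ge2$, adding an unused quantifier if necessary. The body $\psi$ is evaluated as an LTL formula on a $k$-tuple of traces, with $a_\pi$ referring to the trace assigned to $\pi$. A set $T$ satisfies $\varphi$ if every tuple in $T^k$ satisfies $\psi$. In particular, subsets of models are models.

Following the finite trace semantics of [7], a finite trace $t$ is read as $t\emptyset^\omega$. We may therefore treat all traces of length at most $n$ as elements of $\Sigma^n$.

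**Definition 1.** A universal formula is *pairwise* if each subformula $\bigcirc\theta$ or $\theta\,\mathsf U\,\theta'$ contains at most two distinct trace variables.

The body of a pairwise formula is thus a Boolean combination of formulas with at most two trace variables each.

### 2.2 Memory and Trace Storage

A *monitor* for $\varphi$ and length $n\ge1$ is a deterministic automaton over the alphabet $\Sigma^n$ that accepts $t_1\dots t_m$ exactly if $\{t_1,\dots,t_m\}\models\varphi$. Let $\mathrm{mem}_\varphi(n)$ be the logarithm of the least number of states of a monitor. This measure allows any encoding of the past and any amount of computation. Storing the set of traces seen gives $\mathrm{mem}_\varphi(n)\le|\Sigma|^n$.

As in [7], a trace $t$ is *redundant* for $T$ if $T'\models\varphi\Leftrightarrow T'\cup\{t\}\models\varphi$ for all $T'\supseteq T$. Here all traces range over $\Sigma^n$. A model $T$ is *irredundant* if no $t\in T$ is redundant for $T\setminus\{t\}$. Let $\mathrm{sto}_\varphi(n)$ be the largest size of an irredundant model.

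For lower bounds, we bundle a trace with traces that test for its presence. Put $\Gamma=\Sigma^k$. A word $x\in\Gamma^n$ consists of $k$ traces. Write $t(x)$ for the first and $W(x)$ for the set of the others.

**Definition 2.** A sequence $x_1,\dots,x_m\in\Gamma^n$ is *fooling* if, for every $i$,

$$\{t(x_i)\}\cup W(x_i)\not\models\varphi\qquad\text{and}\qquad\{t(x_j):j\ne i\}\cup W(x_i)\models\varphi .$$

Let $\mathrm{fool}_\varphi(n)$ be the largest length of a fooling sequence.

The members of a fooling sequence are distinct. Reordering the sequence or deleting members keeps it fooling.

**Lemma 1.** *For every universal formula $\varphi$,*

$$\mathrm{sto}_\varphi(n)\le\mathrm{fool}_\varphi(n)\le\mathrm{mem}_\varphi(n)\le(n|AP|+1)\,\mathrm{sto}_\varphi(n)+1 .$$

*The upper bound is achieved by a monitor that keeps at most $\mathrm{sto}_\varphi(n)$ observed traces between executions and reports a violation with a tuple of observed traces.*

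*Proof.* Let $T$ be irredundant and $t\in T$. There is a model $T'\supseteq T\setminus\{t\}$ such that $T'\cup\{t\}$ contains a violating tuple. This tuple contains $t$. It also contains another trace, because $\{t\}\models\varphi$. List its members other than $t$, with repetitions if needed, as $k-1$ traces, and bundle them with $t$. Doing this for every $t\in T$ gives a fooling sequence.

Next, let $x_1,\dots,x_m$ be fooling. For $J\subseteq\{1,\dots,m\}$, feed the traces $t(x_j)$ with $j\in J$ to a monitor. Continuing with $W(x_i)$ causes a violation exactly if $i\in J$. Different sets $J$ therefore lead to different states.

For the upper bound, maintain an irredundant set $S$, initially empty. When $t$ arrives and $S\cup\{t\}\not\models\varphi$, report a violating tuple and enter a rejecting sink. Otherwise add $t$, and delete redundant traces one at a time until the set is irredundant. If $T$ is the set of traces seen, these steps preserve the invariant that $S\cup U\models\varphi\Leftrightarrow T\cup U\models\varphi$ for all $U$. The monitor is thus correct, and it has at most $(|\Sigma|^n+1)^{\mathrm{sto}_\varphi(n)}+1$ states. ∎

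Redundancy can be tested by enumerating sets of at most $k-1$ additional traces. For fixed $\varphi$, this monitor therefore runs in total space $O(n(\mathrm{mem}_\varphi(n)+1))$. We make no claim about its running time.

**Example 1.** It matters that redundancy is tested against the whole stored set. The algorithm of [7] discards a trace when a single other trace makes it redundant. Consider $\forall\pi.\forall\pi'.\,\square(a_\pi\to\neg b_{\pi'})$, which is used in [11] to illustrate this limitation. That algorithm keeps all traces that have no $b$ and exactly $\lfloor n/2\rfloor$ occurrences of $a$. In an irredundant set, however, each trace has a proposition at a position where no other trace has it. Hence $\mathrm{sto}_\varphi(n)\le2n$.

The next lemma turns relations into monitoring problems. For a body $R$ with variables $\pi,\pi'$, an *$R$-clique* is a model of $\forall\pi.\forall\pi'.R$. Let $\omega_R(n)$ be the largest size of an $R$-clique in $\Sigma^n$. With a new proposition $o$, put

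$$\varphi_R=\forall\pi.\forall\pi'.\ R\land\Big(\square\bigwedge_{a\in AP}(a_\pi\leftrightarrow a_{\pi'})\rightarrow(o_\pi\leftrightarrow o_{\pi'})\Big).$$

**Lemma 2.** $\ \omega_R(n)\le\mathrm{mem}_{\varphi_R}(n)\le O(n)\cdot\omega_R(n)+1$.

*Proof.* Bundle each trace of an $R$-clique with the copy of it that has $o$ in the first position. This gives a fooling sequence. Conversely, two traces of a model that agree on $AP$ also agree on $o$ in the first position, so $\varphi_R$ cannot distinguish them. An irredundant model therefore projects injectively onto an $R$-clique. Now apply Lemma 1. ∎

## 3 Specification Analysis

Fix a pairwise formula $\varphi=\forall\pi_1\dots\forall\pi_k.\,\psi$. We construct an automaton that compares two members of a fooling sequence, and then describe the pattern to look for in it.

### 3.1 The Pair Automaton

A pair $(x,y)\in\Gamma^n\times\Gamma^n$ consists of $2k$ traces, for which we introduce $2k$ names. Take the subformulas of $\psi$ with at most two trace variables, and substitute these names for the variables in all possible ways. The resulting set $\Theta$ is closed under subformulas and has polynomial size.

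The states of the *pair automaton* $\mathcal A$ are the maps $\Theta\to\{0,1\}$. Its alphabet is $\Gamma\times\Gamma$, and it reads from the last position to the first. The initial state $q_0$ gives the truth values when all traces are $\emptyset^\omega$. A transition from $q$ to $q'$ takes the values of atoms from the letter, evaluates Boolean connectives in $q'$, and sets

$$q'(\bigcirc\theta)=q(\theta),\qquad q'(\theta\,\mathsf U\,\theta')=q'(\theta')\lor\big(q'(\theta)\land q(\theta\,\mathsf U\,\theta')\big).$$

The state reached after $(x,y)$ records which formulas of $\Theta$ hold on $(x,y)$. From now on, we write words over $\Gamma$ in the order in which $\mathcal A$ reads them.

A finite monoid is *aperiodic* if each element $g$ satisfies $g^j=g^{j+1}$ for all large $j$.

**Lemma 3.** *The transition monoid of $\mathcal A$ is aperiodic.*

*Proof.* Start in any state and read a nonempty word repeatedly. We show by induction on $\theta\in\Theta$ that the sequence of values of $\theta$ is eventually the same in every copy of the word. This is immediate for atoms, Boolean connectives, and $\bigcirc$.

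Consider an until formula whose arguments have stabilized. Its values in a copy are determined by its value at the end of the previous copy. The value at the end of the new copy is obtained by a fixed monotone map $\{0,1\}\to\{0,1\}$, and every such map is idempotent. ∎

A sequence $x_1,\dots,x_m$ is *$s$-homogeneous* if $(x_i,x_j)$ leads from $q_0$ to $s$ for all $i<j$. If $m\ge2$, the state $s$ determines the value of every subformula with at most two variables on any two of the $mk$ traces. For traces within the same $x_i$, use the names of the first word if $i<m$ and those of the second word if $i=m$. Since $\varphi$ is pairwise, the conditions of Definition 2 can be evaluated from $s$ and $m$ alone.

Call a state $s$ *fooling* if this evaluation succeeds for $m=k+1$. A sequence of length at least $k+1$ is fooling exactly if all its subsequences of length $k+1$ are, since a $k$-tuple involves at most $k$ indices besides $i$. Hence

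$$\text{an $s$-homogeneous sequence of length at least $k+1$ is fooling iff $s$ is fooling.}\tag{1}$$

### 3.2 Pumps

**Example 2.** Suppose we want many binary words such that, for any two of them, the word with a $0$ at their first difference also has a $0$ at their last difference. The palindromes $z_1\dots z_mz_m\dots z_1$ have this property. Whatever happens in the middle, the first difference is repeated at the end.

**Definition 3.** There is a *pump* from $q$ to $q'$ if there are a state $q''$ and words $u,v\in\Gamma^*$ of equal length such that

1. $(u,u)$ and $(v,v)$ fix each of $q,q',q''$;
2. $(u,v)$ leads from each of $q,q',q''$ to $q'$;
3. $(v,u)$ leads from each of $q',q''$ to $q''$.

A *diagonal step* is a transition on a letter $(a,a)$ with $a\in\Gamma$. A state is *pump-reachable* if it can be reached from $q_0$ by diagonal steps and pumps.

**Lemma 4.** *If $s$ is pump-reachable, there is a constant $C\ge1$ such that for every $m\ge1$ there is an $s$-homogeneous sequence of $2^m$ words of a common length at most $Cm$.*

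*Proof.* Fix a path of diagonal steps and pumps to $s$. For $z\in\{0,1\}^m$, build a word $x(z)$ along this path. A diagonal step on $(a,a)$ contributes $a$. A pump with words $u^0=u$ and $u^1=v$ contributes

$$u^{z_1}\cdots u^{z_m}\,u^{z_m}\cdots u^{z_1}.$$

Let $z$ precede $z'$ lexicographically, with first difference at $i$. Follow $(x(z),x(z'))$ through the part belonging to a pump from $q$ to $q'$. The first $i-1$ blocks fix $q$, and block $i$ leads to $q'$. From then on the state stays in $\{q',q''\}$. The mirror copy of block $i$ leads to $q'$, and the remaining blocks fix $q'$. So the run follows the chosen path and ends in $s$. ∎

## 4 Exponential Families of Words

This section proves the density theorem that gives a converse to Lemma 4. We first treat an abstract situation in which equal letters have no effect, and reduce words to it in Section 4.4.

Every finite monoid $G$ has a least nonempty two-sided ideal, which we denote by $K(G)$. Aperiodicity is used only through the following standard fact.

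**Lemma 5.** *If $G$ is finite and aperiodic, then $pgp=p$ for all $p\in K(G)$ and $g\in G$. In particular, $1\notin K(G)$ unless $G=\{1\}$.*

*Proof.* If $p=\alpha p\beta$, then $p=\alpha^jp\beta^j$ for all $j$, so aperiodicity gives $p=\alpha p=p\beta$. By minimality of $K(G)$, we have $p=\alpha(pgp)\beta$ for some $\alpha,\beta$. The observation first gives $p=p(gp\beta)=(pg)p\beta$, and then $p=pgp$. ∎

### 4.1 Instances and Systems

Fix a finite monoid $G_0$. An *instance* consists of

- a number $N=2^L$ and a finite set $\Omega$ with $|\Omega|\ge2$,
- a nonempty family $F\subseteq\Omega^N$, and
- maps $g_1,\dots,g_N:\Omega\times\Omega\to G_0$ with $g_i(a,a)=1$.

Until Section 4.4, $n$ denotes the *size* $N\log|\Omega|$ of the instance.

A *dyadic interval of level $j$* is an interval $Q=[a2^{-j},(a+1)2^{-j})\subseteq[0,1)$ with $a$ an integer. Its length is $|Q|=2^{-j}$. We identify the $N$ coordinates with the intervals of level $L$. For $Q$ of level at most $L$, let $x_Q$ be the restriction of $x$ to the coordinates in $Q$. Let $g_Q(x,y)$ be the ordered product of the $g_i(x_i,y_i)$ over these coordinates. It depends only on $x_Q$ and $y_Q$. For a set $E$, write

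$$E_Q=\{x_Q:x\in E\},\qquad g_Q(E)=\{g_Q(x,y):x,y\in E\}.$$

Note that $|E_Q|\le2^{|Q|n}$.

A *system* is a sequence of instances, with families $F_\nu$, in which $L\to\infty$. We omit the index $\nu$ from $L$, $n$, and $g$. A *subsystem* is obtained by passing to an infinite subsequence and replacing each $F_\nu$ by a nonempty subset $F'_\nu$. Its *loss* is

$$\limsup_\nu\ \frac1n\log\frac{|F_\nu|}{|F'_\nu|}.$$

The loss of several such steps is at most the sum of their losses.

**Definition 4.** A submonoid $H\subseteq G_0$ *governs* a dyadic interval $I$ if, for every dyadic $Q\subseteq I$, we have $g_Q(F_\nu)\subseteq H$ for all large $\nu$.

The threshold for $\nu$ may depend on $Q$. Governing is inherited by subsystems.

### 4.2 Splitting Intervals

We begin with a box lemma in which the sides of the box must come from prescribed collections.

**Lemma 6.** *For all integers $R,d\ge1$ and all $0<\lambda\le1$ there is $\delta>0$ such that the following holds for all large $w$. Let $A_1,\dots,A_R$ be nonempty sets of size at most $2^w$, and let $S\subseteq\prod_iA_i$ satisfy $|S|\ge2^{-\delta w}\prod_i|A_i|$. Let $\mathcal B_i$ be a collection of nonempty subsets of $A_i$, each of size at most $d$. Suppose that every subset of the $i$-th projection of $S$ with at least $2^{-\lambda w}|A_i|$ elements includes a member of $\mathcal B_i$. Then $U_1\times\dots\times U_R\subseteq S$ for some $U_i\in\mathcal B_i$.*

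*Proof.* For $R=1$, take $\delta=\lambda$. For the induction step, let $\delta'$ work for $R-1$, and put $t=\lceil(d+2)/\delta'\rceil$ and $\delta=\lambda/(2t)$.

Let $Y=A_2\times\dots\times A_R$. For $U\subseteq A_1$, let $S(U)=\{y\in Y:U\times\{y\}\subseteq S\}$. Call $U$ *poor* if $1\le|U|\le d$ and $|S(U)|<2^{-\delta'w}|Y|$. Choose $y_1,\dots,y_t\in Y$ independently and uniformly, and put

$$B=\{a\in A_1:(a,y_j)\in S\text{ for all }j\}.$$

By convexity, the expected size of $B$ is at least $2^{-\delta tw}|A_1|=2^{-\lambda w/2}|A_1|$. The probability that $B$ includes a poor set is at most $2^{dw}2^{-\delta'tw}\le2^{-2w}$. So for some outcome, $B$ includes no poor set and

$$|B|\ge(2^{-\lambda w/2}-2^{-2w})|A_1|\ge2^{-\lambda w}|A_1|.$$

Choose $U_1\in\mathcal B_1$ inside $B$. It is not poor, so the induction hypothesis applies to $S(U_1)$. ∎

The next lemma is the central step. Either the governing monoid can be made smaller at little cost, or all of it occurs in one short interval.

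**Lemma 7.** *Let $G\ne\{1\}$ govern $I$ in a system, let $\varepsilon>0$, and let $\ell$ be an integer. Then at least one of the following holds.*

*(a) In some subsystem of loss at most $\varepsilon$, the interval $I$ has a finite dyadic partition whose members are governed by proper submonoids of $G$.*

*(b) For some dyadic $Z\subseteq I$ of level at least $\ell$, we have $g_Z(F_\nu)=G$ for infinitely many $\nu$.*

*Proof.* Throughout, $H$ ranges over the proper submonoids of $G$, and $Q$ over the dyadic subintervals of $I$. For $E\subseteq F_\nu$, let $\chi_H(E,Q)$ be the least number of classes in a partition of $E_Q$ into sets $C$ with $g_Q(C)\subseteq H$. Singletons are such sets, since $g_Q(a,a)=1$. Also put $\chi_*(E,Q)=|E_Q|$.

Each of these quantities is at most $2^{|Q|n}$ and is monotone in $E$. If $Q',Q''$ are the halves of $Q$, taking products of classes shows that

$$\chi(E,Q)\le\chi(E,Q')\,\chi(E,Q'').\tag{2}$$

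*Step 1: making the quantities stable.* Enumerate the countably many functions $E\mapsto\frac1n\log\chi(E,Q)$ as $f_1,f_2,\dots$, in an order independent of $\nu$. Give such a function the value $0$ when the level of $Q$ exceeds $L$. Put $\Phi=\sum_i2^{-i}f_i$, so that $0\le\Phi\le1$.

Choose a nonempty $E_\nu\subseteq F_\nu$ that maximizes $\log|E|-\sqrt n\,\Phi(E)$. Then $|E_\nu|\ge2^{-\sqrt n}|F_\nu|$, so these sets form a subsystem of loss $0$. If $E\subseteq E_\nu$ and $|E|\ge\alpha|E_\nu|$ with $\alpha>0$, maximality and monotonicity give

$$0\le f_i(E_\nu)-f_i(E)\le\frac{2^i\log(1/\alpha)}{\sqrt n}.\tag{3}$$

Pass to a subsequence on which every $f_i(E_\nu)$ converges. Denote the limits by $\kappa_H(Q)$ and $\kappa_*(Q)$.

*Step 2: densities.* Let $\kappa$ be one of these finitely many interval functions. For $t\in I$, put $D_j\kappa(t)=\kappa(Q)/|Q|$, where $Q$ is the interval of level $j$ containing $t$. By (2), the functions $D_j\kappa$ form a submartingale with values in $[0,1]$. A bounded submartingale converges almost everywhere and in $L^1$ [17]. Call the limit $D\kappa$. For every dyadic $P\subseteq I$ of level at most $j$,

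$$\sum_{Q\subseteq P\text{ of level }j}\kappa(Q)=\int_PD_j\kappa\le\int_PD\kappa.\tag{4}$$

Put $\mu=\min_HD\kappa_H$.

*Step 3: if $\mu=0$ almost everywhere, then (a) holds.* As $j\to\infty$, the averages of $D\kappa_H$ over the intervals of level $j$ converge to $D\kappa_H$ in $L^1$. Their minimum over $H$ therefore converges to $0$ in $L^1$. So there are a level $j_0$ and proper submonoids $H_P$, one for each $P\subseteq I$ of level $j_0$, with

$$\sum_P\int_PD\kappa_{H_P}<\varepsilon .$$

Fix $j\ge j_0$. By (4), all large $\nu$ satisfy

$$\prod_P\ \prod_{Q\subseteq P\text{ of level }j}\chi_{H_P}(E_\nu,Q)\le2^{\varepsilon n}.$$

Choose such an index $\nu_j$, with $\nu_j$ increasing in $j$. By the pigeonhole principle, a subset $E'\subseteq E_{\nu_j}$ of relative size at least $2^{-\varepsilon n}$ projects into a single class at each of these intervals $Q$. Since $H_P$ is a monoid, $g_Q(E')\subseteq H_P$ for all $Q\subseteq P$ of level at most $j$. As $j$ varies, these subsets form the subsystem required in (a).

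*Step 4: otherwise, some interval has almost independent parts.* Now there is $0<\lambda<1/2$ such that $\mu>2\lambda$ on a set of positive measure. Choose $R=2^\rho\ge|G|$, and take $\delta$ from Lemma 6 for $R$, $d=2|G|$, and $\lambda$. We claim that some $Z\subseteq I$ of level at least $\ell$, divided into $R$ equal parts $Q_1,\dots,Q_R$, satisfies

$$\kappa_H(Q_i)>2\lambda|Q_i|\ \text{ for all }i,H,\qquad\sum_i\kappa_*(Q_i)-\kappa_*(Z)<\delta|Q_1|.\tag{5}$$

For $t\in I$, let $Z$ be the interval of level $j$ containing $t$. Let $\Delta_j(t)$ be the largest absolute difference between $\kappa(Q_i)/|Q_i|$ and $\kappa(Z)/|Z|$, over all $i$ and all $\kappa$. Then

$$\int_I\Delta_j\le R\sum_\kappa\|D_{j+\rho}\kappa-D_j\kappa\|_1\longrightarrow0 .$$

Hence $\Delta_j\to0$ almost everywhere along a subsequence. Choose a point $t$ with $\mu(t)>2\lambda$ at which this convergence holds and every $D_j\kappa(t)$ tends to $D\kappa(t)$. A large enough $j$ in the subsequence gives (5).

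*Step 5: this interval satisfies (b).* Put $w=|Q_1|n$ and $A_i=(E_\nu)_{Q_i}$. For each $i$ and $H$, choose a maximal disjoint collection of sets $C\subseteq A_i$ with

$$|C|\ge2^{-\lambda w}|A_i|\quad\text{and}\quad g_{Q_i}(C)\subseteq H .$$

Let $E^{i,H}$ consist of the $x\in E_\nu$ for which $x_{Q_i}$ lies in one of these sets. Then $\chi_H(E^{i,H},Q_i)\le2^{\lambda w}$, whereas (5) gives $\chi_H(E_\nu,Q_i)\ge2^{2\lambda w}$ for large $\nu$. By (3), $|E^{i,H}|/|E_\nu|\to0$.

Remove all the sets $E^{i,H}$ from $E_\nu$, and let $S\subseteq\prod_iA_i$ be the projection of the rest to $Z$. For large $\nu$, at least half of $E_\nu$ remains. So (3) gives $\frac1n\log|S|\to\kappa_*(Z)$, and (5) gives $|S|\ge2^{-\delta w}\prod_i|A_i|$ for large $\nu$.

Let $C$ be a subset of the $i$-th projection of $S$ with $|C|\ge2^{-\lambda w}|A_i|$. By maximality of the collections, $g_{Q_i}(C)$ lies in no proper submonoid of $G$. For large $\nu$ it lies in $G$, and so it generates $G$. A subset of $C$ with at most $2|G|$ elements has the same set of values. Lemma 6 therefore yields $U_1\times\dots\times U_R\subseteq S$ such that each $T_i=g_{Q_i}(U_i)$ contains $1$ and generates $G$.

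It follows that $T_1\cdots T_R\subseteq g_Z(F_\nu)$. The sets $\{1\},\,T_1,\,T_1T_2,\dots$ form an increasing chain. If two consecutive ones are equal, that set contains $1$ and is closed under right multiplication by generators of $G$, so it equals $G$. Since $R\ge|G|$, we get $T_1\cdots T_R=G$. ∎

Splitting for as long as possible gives a partition in which the least ideals occur in every large subfamily.

**Lemma 8.** *For every system and every $c>0$, there are a subsystem $(F_\nu)$ of loss at most $c/2$, a finite dyadic partition $\mathcal P$ of $[0,1)$, submonoids $G_I$ governing the intervals $I\in\mathcal P$, and a number $\gamma>0$ with the following property.*

*(∗) Let $I\in\mathcal P$ with $G_I\neq\{1\}$, and let $\ell$ be at least the level of $I$. For all large $\nu$, every $E\subseteq F_\nu$ with $|E|\ge2^{-\gamma n}|F_\nu|$ contains $x,y$ such that $g_Q(x,y)\in K(G_I)$ for some $Q\subseteq I$ of level $\ell$.*

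*Proof.* Put $\varepsilon=c/(2|G_0|)$. Start with the interval $[0,1)$, labelled $G_0$. Suppose that, for some current interval $I$ with label $G$, alternative (a) of Lemma 7 holds with loss at most $\varepsilon|I|$. Then pass to that subsystem and replace $I$ by the intervals of the partition, labelled by their proper submonoids.

These replacements form a finitely branching tree. It has at most $|G_0|$ generations, because labels shrink along each branch. Thus the process stops. The intervals of one generation are disjoint, so the total loss is at most $\varepsilon|G_0|=c/2$. Let $\mathcal P$ be the final partition, and put $\gamma=\frac\varepsilon2\min_{I\in\mathcal P}|I|$.

Suppose that (∗) fails for $I$ and $\ell$. The counterexamples $E$ form a subsystem of loss at most $\gamma$. Apply Lemma 7 to it, with loss parameter $\varepsilon|I|/2$. Alternative (a) would allow another replacement. So (b) holds, and infinitely many counterexamples contain $x,y$ with $g_Z(x,y)\in K(G_I)$.

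Let $Q\supseteq Z$ have level $\ell$. For large $\nu$, the value $g_Q(x,y)$ is a product of elements of $G_I$, one of which is $g_Z(x,y)$. It therefore lies in $K(G_I)$, a contradiction. ∎

### 4.3 Combining the Intervals

Property (∗) treats one interval at a time. To combine the intervals, we choose their witnesses at very different scales.

Take the subsystem of Lemma 8 and a list $I_1,\dots,I_m$ of intervals of $\mathcal P$ with nontrivial monoids. Repetitions are allowed. A *$j$-cube in $E$* is a list of triples $(Q_i,u_i^0,u_i^1)$, for $1\le i\le j$, such that

- $Q_i\subseteq I_i$ is dyadic and $g_{Q_i}(u_i^0,u_i^1)\in K(G_{I_i})$;
- for every $z\in\{0,1\}^j$, some $x\in E$ satisfies $x_{Q_i}=u_i^{z_i}$ for all $i\le j$.

**Lemma 9.** *Let $0\le j\le m$, $0\le\beta<\gamma$, and $\theta>0$. For all large $\nu$, there is a set $\mathcal C$ of at most $2^{\theta n}$ lists such that every $E\subseteq F_\nu$ with $|E|\ge2^{-\beta n}|F_\nu|$ has a $j$-cube belonging to $\mathcal C$. The levels of the intervals in these lists are bounded independently of $\nu$.*

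*Proof.* For $j=0$, take the empty list. For $j>0$, put $\sigma=(\gamma-\beta)/2$. Choose $\ell$, at least the level of $I_j$, with $2^{-\ell}\le\min(\sigma/2,\theta/4)$. Let $\mathcal C'$ be given by the induction hypothesis for $j-1$, $\beta+\sigma$, and

$$\theta'=\min(2^{-\ell}\sigma/2,\ \theta/4).$$

Let $\mathcal C$ consist of all extensions of members of $\mathcal C'$ by a triple whose interval has level $\ell$. For large $\nu$, its size is at most $2^{\theta n/4}\cdot2^\ell\cdot2^{\theta n/2}\le2^{\theta n}$.

Let $E$ be given. For $Q\subseteq I_j$ of level $\ell$, call a fiber $\{x\in E:x_Q=u\}$ *heavy* if it has at least $2^{-\sigma n}|E|$ elements. The fibers that are not heavy contain, in total, at most $2^\ell2^{\sigma n/2}2^{-\sigma n}|E|\le|E|/2$ elements. In each heavy fiber, fix a $(j-1)$-cube from $\mathcal C'$.

Consider the elements of $E$ all of whose fibers are heavy. Classify them by the cubes fixed for their fibers, one for each $Q$. There are at most $(2^{\theta'n})^{2^\ell}\le2^{\sigma n/2}$ classes. For large $\nu$, the largest class has at least $2^{-\sigma n}|E|\ge2^{-\gamma n}|F_\nu|$ elements.

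By (∗), this class contains $x,y$ with $g_Q(x,y)\in K(G_{I_j})$ for some $Q\subseteq I_j$ of level $\ell$. The fibers of $x_Q$ and $y_Q$ have the same $(j-1)$-cube. Appending $(Q,x_Q,y_Q)$ to it gives a $j$-cube in $E$. ∎

Call an instance *separating* if $g_{[0,1)}(x,y)\ne1$ for all distinct $x,y\in F$.

**Lemma 10.** *Let $G_0$ be finite and aperiodic, $c>0$, and $r\ge2$. There is $N_0(G_0,c,r)$ such that every separating instance with $N\ge N_0$ and $|F|\ge|\Omega|^{cN}$ has distinct $x_1,\dots,x_r\in F$, a partition $\mathcal P$ of the coordinates into intervals, and submonoids $G_I$ with*

$$g_I(x_a,x_b)\in K(G_I)\qquad\text{for all }I\in\mathcal P\text{ and }a\ne b .$$

*Proof.* Otherwise there is a system of counterexamples. Apply Lemma 8 to it. The resulting families still have at least two elements for large $\nu$. As the instances are separating, some $G_I$ is nontrivial.

List each $I\in\mathcal P$ with nontrivial monoid $r$ times, and name these entries $(I,1),\dots,(I,r)$. By Lemma 9, for large $\nu$ the family $F_\nu$ has a cube for the whole list. Let $x_a$ realize the vector $z$ that is $1$ exactly at the entries of the form $(I,a)$.

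Let $a\ne b$, and let $Q$ be the interval of the cube at entry $(I,b)$. Then $g_Q(x_a,x_b)\in K(G_I)$. The level of $Q$ is bounded and $G_I$ governs $I$, so $g_I(x_a,x_b)\in K(G_I)$ for large $\nu$. For trivial $G_I$, the same holds by governing alone. By Lemma 5, at least one of these values differs from $1$, so $x_a\ne x_b$. Thus the instance is not a counterexample. ∎

### 4.4 The Density Theorem

Let $\Gamma$ be any finite alphabet with at least two letters, and let $\eta:(\Gamma\times\Gamma)^*\to M$ be a morphism into a finite monoid. From here on, $n$ is again the length of words.

**Definition 5.** A pair $(u,v)$ of words of equal length is *saturated* if $\eta(u,u)$ and $\eta(v,v)$ are the same idempotent $e$, and the elements $p=\eta(u,v)$ and $p'=\eta(v,u)$ satisfy

$$p,p'\in eMe,\qquad pp=p=pp'p,\qquad p'p'=p'.$$

We use Simon's theorem [15] in the following form. For every finite monoid $M$ there is a number $h$ such that every nonempty sequence over $M$ is the sequence of leaf labels of an ordered tree with these properties:

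- each branch has at most $h$ nodes;
- each node is labelled by the product of the leaves below it;
- each inner node either has exactly two children, or has children that all carry the same idempotent.

**Theorem 1.** *Let $M$ be aperiodic, $c>0$, and $r\ge2$. For all large $n$, every $F\subseteq\Gamma^n$ with $|F|\ge|\Gamma|^{cn}$ contains distinct words $x_1,\dots,x_r$ such that each pair $(x_a,x_b)$ with $a\ne b$ is a concatenation of saturated pairs and pairs of the form $(u,u)$.*

*Proof.* After multiplying $M$ by $(\{0,1\},\max)$, we may assume that $\eta(x,y)$ records whether $x\ne y$. Let $h$ be as in Simon's theorem, and put $\varepsilon=c/6$.

*Constants.* Put $A_0=2$. Given $A_j$, put $m_j=2hA_j$. Choose a power of two $N_j\ge2m_j$ that is at least the threshold of Lemma 10, with parameters $c/6$ and $r$, for each of the finitely many monoids

$$e_1Me_1\times\dots\times e_mMe_m\qquad(m\le m_j,\ e_1,\dots,e_m\text{ idempotent}).$$

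These monoids are aperiodic, with identity $(e_1,\dots,e_m)$. Put $A_{j+1}=\max(A_j+1,\lceil3N_j/\varepsilon\rceil)$. Only indices $j<\lceil h/\varepsilon\rceil$ will be used.

*A common factorization.* Cut the positions into at most $\lceil\sqrt n\rceil$ consecutive blocks of length at most $\lceil\sqrt n\rceil$. Keep a largest subfamily of $F$ on which $\eta(x_B,x_B)$ is independent of $x$ for every block $B$. For large $n$, this costs a factor of at most $|\Gamma|^{\varepsilon n}$. Apply Simon's theorem to the common sequence of values.

Given $j$, call a node *large* if it covers more than $n/A_j$ positions, *small* if it covers at most $n/A_{j+1}$, and *medium* otherwise. Each position is covered by at most $h$ nodes, and each node is medium for at most one $j$. So we can fix $j<\lceil h/\varepsilon\rceil$ such that medium nodes cover at most $\varepsilon n$ positions. The root is large, the leaves are small when $n$ is large, and there are at most $hA_j$ large nodes.

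A *piece* is a node that is not large but has a large parent. The pieces partition the positions. At most $m_j$ pieces have a parent with exactly two children. The other pieces form *runs*, by which we mean maximal sequences of pieces that are consecutive siblings. All pieces in a run carry the same idempotent. A run either starts with the first child of a large node or follows a large sibling, so there are at most $m_j$ runs.

Divide each run into *groups* of consecutive pieces, closing a group as soon as it covers at least $2n/N_j$ positions or the run ends. There are at most $N_j/2+m_j\le N_j$ groups.

*Fixing few positions.* Mark the medium pieces, the pieces outside runs, and the first and last piece of each group. Together they cover at most

$$\varepsilon n+(m_j+2N_j)\,n/A_{j+1}\le2\varepsilon n$$

positions. Keep a largest subfamily $F'$ whose words agree on all these positions. Then $|F'|\ge|\Gamma|^{(c-3\varepsilon)n}=|\Gamma|^{cn/2}$.

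Consider a group in a run with idempotent $e$. It has fewer than $2n/N_j$ unmarked positions. On this group, every pair $(x,x)$ with $x\in F'$ has value $e$. Every pair $(x,y)$ from $F'$ has a value in $eMe$, because $x$ and $y$ agree on the first and last piece.

*The instance.* Let $G_0$ be the product of the monoids $eMe$ over all runs, and let $\Omega=\Gamma^{\lceil2n/N_j\rceil}$. Encode each $x\in F'$ in $\Omega^{N_j}$ by listing its unmarked letters group by group. Pad with a fixed letter, and append constant coordinates if necessary.

For encodings $a,b$ that occur in coordinate $i$, let $g_i(a,b)$ be the $\eta$-value of the corresponding pair on group $i$, placed in the component of its run, with identities in the other components. Set all remaining values of the maps $g_i$ to $1$. This is an instance. It is separating because $\eta$ records inequality. For $n\ge N_j$ we have $|\Omega|^{N_j}\le|\Gamma|^{3n}$, and therefore $|F'|\ge|\Omega|^{(c/6)N_j}$.

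Take $x_1,\dots,x_r$ and $\mathcal P$ from Lemma 10, and let $a\ne b$. Consider a nonempty intersection of an interval $I\in\mathcal P$ with a run, viewed as an interval of positions. Let $(u,v)$ be the restriction of $(x_a,x_b)$ to it. Both $\eta(u,u)$ and $\eta(v,v)$ equal the idempotent of the run. The values $\eta(u,v)$ and $\eta(v,u)$ are the components, at that run, of $g_I(x_a,x_b)$ and $g_I(x_b,x_a)$. These two elements lie in $K(G_I)$, so $(u,v)$ is saturated by Lemma 5. Outside the runs, $x_a$ and $x_b$ agree. ∎

## 5 Deciding the Memory Explosion

We now return to monitors and combine the two preceding sections.

### 5.1 The Dichotomy

**Theorem 2.** *Let $\varphi$ be a pairwise universal HyperLTL formula.*

1. *If its pair automaton has a pump-reachable fooling state, then $\mathrm{mem}_\varphi(n)=2^{\Theta(n)}$.*
2. *Otherwise, both $\mathrm{sto}_\varphi(n)$ and $\mathrm{mem}_\varphi(n)$ are at most $2^{o(n)}$.*

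*Proof.* In the first case, Lemma 4 and (1) give, for all large $m$, a fooling sequence of $2^m$ words of length at most $Cm$. Extending the traces by $\emptyset$ does not change their meaning. Hence $\mathrm{mem}_\varphi(n)\ge2^{\lfloor n/C\rfloor}$ for all large $n$, by Lemma 1. The bound $\mathrm{mem}_\varphi(n)\le|\Sigma|^n$ always holds.

For the second case, suppose that one of the two quantities is not bounded by $2^{o(n)}$. By Lemma 1, there is $c>0$ such that $\mathrm{fool}_\varphi(n)\ge|\Gamma|^{cn}$ for infinitely many $n$. By Ramsey's theorem, choose $r$ so that every coloring of the pairs of an $r$-element set by states of $\mathcal A$ has a monochromatic subset of size $k+1$.

By Lemma 3, Theorem 1 applies to the transition morphism of $\mathcal A$. Apply it to the members of a sufficiently large fooling sequence. Among the resulting $r$ words there is an $s$-homogeneous subsequence of length $k+1$, for some state $s$. By (1), $s$ is fooling. Moreover, $s$ is reached from $q_0$ by a concatenation of saturated pairs and pairs $(u,u)$.

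A pair $(u,u)$ is a sequence of diagonal steps. Consider a saturated pair $(u,v)$ read from a state $q$, with $e,p,p'$ as in Definition 5. Diagonal steps along $(u,u)$ lead from $q$ to $qe$. We check Definition 3 for the states $qe$, $qp$, and $qpp'$:

- All three are fixed by $e$, since $ee=e$ and $p,p'\in eMe$.
- All three are mapped to $qp$ by $p$, since $ep=pp=pp'p=p$.
- The last two are mapped to $qpp'$ by $p'$, since $p'p'=p'$.

So there is a pump from $qe$ to $qp$, which is the state reached from $q$ by $(u,v)$. Thus $s$ is pump-reachable. ∎

**Theorem 3.** *Given a pairwise universal formula $\varphi$, it is PSPACE-complete to decide whether $\mathrm{mem}_\varphi(n)=2^{\Theta(n)}$. Hardness holds for $\forall\forall$ formulas.*

*Proof.* States and letters of $\mathcal A$ have polynomial size, and transitions can be computed in polynomial time. We guess a path of diagonal steps and pumps, keeping only its current state. To verify a pump, we guess $q'$ and $q''$, and then guess $u$ and $v$ letter by letter while simulating the eleven runs in Definition 3. To verify that the final state is fooling, we enumerate $k$-tuples from the $k(k+1)$ traces of a formal homogeneous sequence and evaluate $\psi$ on them. All this takes polynomial space. Theorem 2 and Savitch's theorem give membership.

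Satisfiability of LTL on finite traces is PSPACE-hard [5]. By marking the positions of the finite trace with an extra proposition, it reduces to the question whether an LTL formula $\theta$ has a model of the form $t\emptyset^\omega$. Let $AP$ contain one proposition that does not occur in $\theta$, and let $R$ say that $\pi$ satisfies $\theta$. If there is no such model, then $\omega_R(n)=0$. Otherwise, varying the unused proposition gives $\omega_R(n)\ge2^n$ for all large $n$. By Lemma 2, the $\forall\forall$ formula $\varphi_R$ needs exponential memory exactly in the latter case. ∎

Lemma 2 and the same reduction also give a statement that does not mention monitors.

**Corollary 1.** *For every body $R$ with two trace variables, the clique number $\omega_R(n)$ is either $2^{\Theta(n)}$ or at most $2^{o(n)}$. Deciding which is PSPACE-complete.*

### 5.2 Intermediate Growth

Finally, we show that the second case of Theorem 2 cannot be replaced by $2^{O(n^\alpha)}$ for any fixed $\alpha<1$.

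**Theorem 4.** *For every $d\ge1$ there is a $\forall\forall$ formula $\varphi$ with $\mathrm{mem}_\varphi(n)=2^{\Theta(n^{d/(d+1)})}$.*

*Proof.* We define relations $R_d$ on words. The relation $R_0$ contains all pairs of the one-letter words $0$ and $1$. For $d\ge1$, take two new letters $\dagger_d$ and $\#_d$. The relation $R_d$ contains the pairs of words

$$x_1\dagger_da_1\#_d\ \cdots\ x_B\dagger_da_B\#_d\qquad\text{and}\qquad y_1\dagger_db_1\#_d\ \cdots\ y_B\dagger_db_B\#_d$$

with $B\ge1$ such that, for every $i$,

- $(x_i,y_i)\in R_{d-1}$;
- $a_i$ and $b_i$ are binary words of equal length;
- $a_i=b_i$ if and only if $(x_1,\dots,x_i)=(y_1,\dots,y_i)$.

Related words have the same length and the same separators at the same positions. Encode each letter by its own proposition. Then $R_d$ is first-order definable over the ordered positions: the first condition relativizes the definition of $R_{d-1}$ to segments between separators, and the others compare the two words position by position. Every first-order property of $\omega$-words is definable in LTL [10]. So $R_d$ is given by a body with two trace variables. By Lemma 2, it suffices to prove $\log\omega_{R_d}(n)=\Theta(n^{d/(d+1)})$.

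For the lower bound, we show that for every $B$ there is an $R_d$-clique of $2^{B^d}$ words of length $O(B^{d+1})$. This is clear for $d=0$. For $d\ge1$, choose $x_1,\dots,x_B$ freely from the clique for $d-1$, and let $a_i$ be an injective encoding of $(x_1,\dots,x_i)$ by $B^d$ bits.

For the upper bound, put $\alpha=(d-1)/d$. Assume inductively that $R_{d-1}$-cliques of words of length $l$ have at most $2^{Cl^\alpha}$ members. This holds for $R_0$. Consider an $R_d$-clique with $2^q>1$ members of length at most $n$. Let $s_i$ be the logarithm of the number of tuples $(x_1,\dots,x_i)$ that occur in it. Then

$$0=s_0\le\dots\le s_B=q,\qquad s_i-s_{i-1}\le C|x_i|^\alpha,\qquad|a_i|\ge s_i .$$

Let $J=\{i:s_i>q/2\}$. The last inequality gives $|J|\le2n/q$. The increments $s_i-s_{i-1}$ with $i\in J$ sum to at least $q/2$. By concavity,

$$\frac q2\le C\sum_{i\in J}|x_i|^\alpha\le C|J|^{1/d}n^\alpha\le2Cn\,q^{-1/d}.$$

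Hence $q=O(n^{d/(d+1)})$. ∎

## 6 Conclusion

For pairwise universal HyperLTL formulas, and in particular for all $\forall\forall$ formulas, it can be decided in polynomial space whether sequential monitoring of finite traces requires exponential memory. If it does, a finite sequence of pumps describes an explicit family of executions that forces this cost on every monitor. If it does not, discarding redundant traces keeps the memory subexponential and still provides counterexamples.

Three questions are not settled here. First, we do not treat temporal operators that relate three or more traces at once, because the mirror construction controls only pairs. Second, the proof gives no explicit rate in the bound $2^{o(n)}$. Theorem 4 leaves room for a bound $2^{O(n^{1-\varepsilon})}$ with $\varepsilon$ depending on the formula. Third, the proof needs aperiodicity. If bodies could count modulo 6, their cliques would include matching vector families, for which a subexponential bound was obtained through the polynomial Freiman–Ruzsa conjecture [2].
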